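\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Err}{\mathrm{Err}_{\mathrm{VI}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Mixing-Time Cost of Constant-Step Mirror-Prox without Batching:\\ Entropic versus Euclidean Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror-Prox can be run on Markovian data with one sample per iteration. The known guarantee for this method contains the square of the mixing time $\tau$, whereas batched methods need only its first power. We show that the correct power depends on the geometry. We consider constant stepsizes $\gamma\le 1/(2L)$, monotone $L$-Lipschitz realizations of the operator, and uniformly bounded noise. With the entropy, the square is necessary up to logarithms, already for zero-sum matrix games with additive noise: in a regime where $\widetilde{\cO}(\tau)$ samples suffice, the method needs $\widetilde\Omega(\tau^2)$ in the worst case. With the Euclidean prox-function, the dependence is linear up to a logarithm. This upper bound holds for the expected gap against fixed comparison points, and for the usual gap when the noise is additive. For the former criterion we also find, up to logarithms, the worst-case complexity of the method over products of simplices.
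\end{abstract}

\section{Introduction}

Monotone variational inequalities (VI) include convex minimization, saddle point problems and zero-sum games. The standard tools for them are the Extragradient method \cite{korpelevich} and its non-Euclidean version, Mirror-Prox \cite{nemirovski}. With independent noise, the geometry enters the rate of Mirror-Prox only through the radius $D$ of the domain and through the norms in which the Lipschitz constant $L$ and the noise level $\sigma$ are measured \cite{jnt}. In reinforcement learning and distributed optimization, however, the samples often come from a Markov chain, and its mixing time $\tau$ enters as well.

A factor $\tau$ in the stochastic term is unavoidable \cite{duchi,beznosikov}, and randomized batching attains it up to logarithms \cite{dorfman,beznosikov}. Solodkin, Veprikov and Beznosikov \cite{svb} studied Mirror-Prox with Markovian noise in non-Euclidean geometry. Their batched method reaches accuracy $\varepsilon$ with $\widetilde{\cO}(T_{\mathrm{opt}})$ samples, where
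\[
T_{\mathrm{opt}}:=\frac{LD^2}{\varepsilon}+\frac{\tau\sigma^2D^2}{\varepsilon^2}.
\]
For the plain method, which uses each sample as it arrives, their bound has $\tau^2$ in place of $\tau$ \cite[Theorem 3 and Corollary 3]{svb}.

One could suspect the analysis. For minimization, single-sample gradient and mirror methods have a linear dependence on $\tau$ in several settings \cite{duchi,even,sarkar}. Moreover, Mirror-Prox converges in every geometry by the same energy inequality. On the other hand, mirror steps are less stable than Euclidean ones \cite{asi,vansover}, and multiplicative weights can be chaotic in zero-sum games \cite{cheung}. Those results concern the sensitivity of trajectories, which does not affect the rate of the averaged iterate under independent noise. We show that under Markovian noise this sensitivity can cost a factor $\tau$.

\subsection{Our contribution}

All results concern constant stepsizes $\gamma\le1/(2L)$, monotone $L$-Lipschitz realizations, and noise bounded by $\sigma$. Unless stated otherwise, the error is the expected gap against a fixed comparison point, as in \cite[Theorem 3]{svb}. Lower bounds for this error also apply to the usual expected gap.

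$\bullet$ Our main result is a lower bound on the simplex (Theorem \ref{th:lower}). Suppose that $L/\sigma$ and $\gamma\min\{\tau^2\sigma,\tau L\}$ exceed a polylogarithmic threshold. Then for any horizon $T$ there is a matrix game of size $\mathrm{poly}(\tau T)$ with additive noise on which entropic Mirror-Prox keeps an error of order $\sigma$ up to time $T$. The same is true of optimistic multiplicative weights. For $L=\tau\sigma$ and $\varepsilon=\sigma/2000$, Mirror-Prox therefore needs $\widetilde\Omega(\tau^2)$ iterations, although $T_{\mathrm{opt}}=\widetilde{\cO}(\tau)$ (Corollary \ref{cor:simplex}).

$\bullet$ In the Euclidean geometry we improve the stochastic term of the error from $\gamma\tau^2\sigma^2$ to $\gamma\tau\sigma^2\log(2T)$ (Theorem \ref{th:upper}). Hence Extragradient attains $\widetilde{\cO}(T_{\mathrm{opt}})$ without batching.

$\bullet$ Over products of scaled simplices with the entropy, and for $\varepsilon$ below $\sigma D$ by a logarithmic factor, the worst-case complexity of the best-tuned method is
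\begin{equation}\label{eq:Tent}
T_{\mathrm{ent}}:=T_{\mathrm{opt}}+\min\left\{\frac{\tau LD^2}{\varepsilon}~;~\frac{\tau^2\sigma^2D^2}{\varepsilon^2}\right\}
\end{equation}
up to logarithms (Corollaries \ref{cor:tuning} and \ref{cor:tight}). In particular, the bound of \cite[Corollary 3]{svb}, with $D$ read as the Bregman radius, is tight up to logarithms when in addition $L\varepsilon\ge\tau\sigma^2$.

\medskip
\noindent\textbf{Notations.} We write $\|\cdot\|_*$ for the dual of a norm $\|\cdot\|$, $\Delta_d$ for the probability simplex in $\mathbb R^d$, and $\mathbf 1$ for the vector of ones. The signs $\lesssim$ and $\gtrsim$ hide absolute constants. The signs $\widetilde{\cO}$ and $\widetilde\Omega$ also hide powers of logarithms.

\section{Main results}

\subsection{Markovian Mirror-Prox without batching}

Let $\cX$ be a compact convex subset of a finite-dimensional normed space, and let $F(x)=\E_{Z\sim\pi}F(x,Z)$. We seek $x^*\in\cX$ with $\ip{F(x^*)}{x-x^*}\ge0$ for all $x\in\cX$. A prox-function $\omega$, $1$-strongly convex on $\cX$, defines
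\[
V(x,y):=\omega(y)-\omega(x)-\ip{\nabla\omega(x)}{y-x},\qquad P_x(\xi):=\arg\min_{y\in\cX}\{V(x,y)+\ip{\xi}{y}\}.
\]
We start at $x^0=\arg\min_{\cX}\omega$, and $D$ is a bound on the radius: $V(x^0,u)\le D^2$ for all $u\in\cX$. This is the convention of \cite{jnt}. The quantity $\max_{x,y}V(x,y)$ used in \cite{svb} is infinite for the entropy.

The geometry is \emph{Euclidean} if $\|\cdot\|=\|\cdot\|_2$ and $\omega=\frac12\|\cdot\|_2^2$. It is \emph{entropic} if
\[
\cX=\prod\nolimits_j R_j\Delta_{d_j},\qquad \|x\|^2=\sum\nolimits_j\|x_j\|_1^2,\qquad \omega(x)=\sum\nolimits_jR_j\sum\nolimits_i x_{j,i}\log x_{j,i}.
\]
In this case one can take $D^2=\sum_jR_j^2\log d_j$. The basic example is $\cX=\Delta_d$.

\begin{assumption}\label{as:op}
For every state $z$, the operator $F(\cdot,z)$ is monotone on $\cX$ and satisfies $\|F(x,z)-F(y,z)\|_*\le L\|x-y\|$.
\end{assumption}

\begin{assumption}\label{as:chain}
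$\{Z_t\}_{t\ge0}$ is a stationary Markov chain with kernel $Q$ and invariant law $\pi$. For an integer $\tau\ge1$, all $z$ and all $t\ge0$, we have $d_{\mathrm{TV}}(Q^t(z,\cdot),\pi)\le2^{-\lfloor t/\tau\rfloor}$.
\end{assumption}

\begin{assumption}\label{as:noise}
For all $x\in\cX$ and all $z$, we have $\|F(x,z)-F(x)\|_*\le\sigma$.
\end{assumption}

The noise is \emph{additive} if $F(x,z)-F(x)$ does not depend on $x$. We study Algorithm \ref{alg}, which is \cite[Algorithm 3]{svb}. Its \emph{optimistic variant} \cite{popov,rakhlin} takes $x^{1/2}=x^0$ and, for $t\ge1$, uses $F(x^{t-1/2},Z_{t-1})$ in line \ref{line:extra}.

\begin{algorithm}[h]
\caption{\texttt{Markovian Mirror-Prox (MMP)} without batching}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Parameters:} stepsize $0<\gamma\le1/(2L)$, horizon $T\ge1$
\For{$t=0,\dots,T-1$}
\State $x^{t+1/2}=P_{x^t}(\gamma F(x^t,Z_t))$\label{line:extra}
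\State $x^{t+1}=P_{x^t}(\gamma F(x^{t+1/2},Z_t))$
\EndFor
\State \textbf{Output:} $\widehat x^T=T^{-1}\sum_{t=0}^{T-1}x^{t+1/2}$
\end{algorithmic}
\end{algorithm}

We use the gap function and its weaker version with a fixed comparison point:
\[
\Err(x):=\max_{u\in\cX}\ip{F(u)}{x-u},\qquad \cE_T:=\max_{u\in\cX}\E\ip{F(u)}{\widehat x^T-u}\le\E\,\Err(\widehat x^T).
\]

\begin{theorem}[Convergence of \texttt{MMP} without batching]\label{th:upper}
Suppose that Assumptions \ref{as:op}--\ref{as:noise} hold, and put $p:=\tau\lceil\log_2(2T)\rceil$. Then Algorithm \ref{alg} satisfies the following bounds.
\begin{itemize}
\item[(a)] In every geometry, $\cE_T\lesssim D^2/(\gamma T)+\gamma\tau^2\sigma^2$.
\item[(b)] In the Euclidean geometry, $\cE_T\lesssim D^2/(\gamma T)+\gamma p\sigma^2$. If the noise is additive, the same bound holds for $\E\,\Err(\widehat x^T)$.
\item[(c)] In an entropic geometry, $\cE_T\lesssim D^2/(\gamma T)+\gamma p\sigma^2$ provided that $\gamma\le1/(pL)$.
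\end{itemize}
\end{theorem}

Part (a) is the bound of \cite[Theorem 3]{svb}. We include a short proof only because our definitions of $D$ and $\tau$ differ from theirs.

\begin{corollary}[Parameters tuning for Theorem \ref{th:upper}]\label{cor:tuning}
Let Assumptions \ref{as:op}--\ref{as:noise} hold and $\varepsilon\le\sigma D$. With a stepsize depending only on $L,\sigma,\tau,D,\varepsilon$, Algorithm \ref{alg} reaches $\cE_T\le\varepsilon$ in $\widetilde{\cO}(T_{\mathrm{opt}})$ iterations in the Euclidean geometry, and in $\widetilde{\cO}(T_{\mathrm{ent}})$ iterations in every entropic geometry.
\end{corollary}

Both statements are proved in Appendix \ref{app:upper}.

\medskip
\noindent\textbf{Discussion.} The bound (a) comes from comparing $x^t$ with $x^{t-\tau}$, which treats all recent motion as a reaction to the noise. For (b) we compare $x^t$ with the noiseless proximal point method started $p$ steps earlier. The discretization errors between the two trajectories add up in squares, so the damping of Extragradient absorbs them for every $\gamma\le1/(2L)$. For the entropy, our comparison needs a stepsize about $p$ times smaller. The next section shows that this restriction is necessary.

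\subsection{Lower bounds}

A \emph{noisy matrix game} is a problem on $\Delta_d$, with the entropy, of the form
\[
F(x,z)=-Ax-\zeta(z),\qquad A^\top=-A,\quad\max_{i,j}|A_{ij}|\le L,\quad\|\zeta(z)\|_\infty\le\sigma,\quad\E_\pi\zeta=0,
\]
where the chain is finite and satisfies Assumption \ref{as:chain}. Assumptions \ref{as:op} and \ref{as:noise} then hold. This is a symmetric zero-sum game. If two players run Mirror-Prox on the sampled payoff matrices $A+\zeta(z)\mathbf 1^\top-\mathbf 1\zeta(z)^\top$, both produce the iterates of Algorithm \ref{alg}.

\begin{theorem}[Lower bound on the simplex]\label{th:lower}
There is an absolute constant $C$ with the following property. Let $\tau\ge2$, $T\ge1$ and $d\ge(\tau T)^C$ be integers, and let $L,\sigma,\gamma>0$ satisfy
\begin{equation}\label{eq:range}
L\ge C\sigma\log^4d,\qquad\frac{C\log^4d}{\min\{\tau^2\sigma,\ \tau L\}}\le\gamma\le\frac1{2L}.
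\end{equation}
Then there is a noisy matrix game on $\Delta_d$ on which Algorithm \ref{alg} has $\cE_T\ge\sigma/1000$. Moreover, with probability at least $1/2$, every convex combination $x$ of $x^0,x^{1/2},\dots,x^T$ has $\Err(x)\ge\sigma/500$. The same holds for the optimistic variant.
\end{theorem}

\noindent\textbf{Sketch proof of Theorem \ref{th:lower}.} One action $\star$ beats every other action by the margin $\sigma/250$, so the method must move its mass to $\star$. The other actions are arranged in a line of stages, and each stage beats its predecessor by a much larger margin. The mass then travels along the line as a wave. This part of the game is the Volterra lattice \cite{kac}.

Each stage after the initial one has two actions, $+$ and $-$. The payoffs are chosen so that a small imbalance between them at least doubles from one stage to the next. The noise creates an imbalance of order $\gamma\sigma$ at certain \emph{sensor} stages. After $\cO(\log d)$ \emph{relay} stages the imbalance has constant size. The wave then crosses \emph{collector} stages, where the noise rewards the action that is now favored. All of this takes fewer than $\tau$ steps, so the chain has not forgotten its state. The iterate thus earns a constant fraction of $\sigma$ per step from noise of mean zero, which is more than the margin of $\star$.

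To be fast enough, the wave must change logarithms of weights by about $h=\log^2d/\tau$ per step. The damping of Mirror-Prox costs $\cO(h^2/\gamma)$ per step. This is below the earnings when $\gamma\gtrsim\log^4d/(\tau^2\sigma)$, which explains the square.

\begin{corollary}[Complexity on the simplex]\label{cor:simplex}
Let $\tau$ be sufficiently large, $d=\lceil\tau^{3C}\rceil$ and $L=\tau\sigma$. If Algorithm \ref{alg} with parameters $(\gamma,T)$ has $\cE_T\le\sigma/2000$ on all noisy matrix games on $\Delta_d$, then $T\gtrsim\tau^2/\log^3\tau$.
\end{corollary}

\begin{corollary}[Tightness of \eqref{eq:Tent}]\label{cor:tight}
There is an absolute constant $c>0$ with the following property. Let $L,\sigma,D,\varepsilon>0$, $\tau\ge2$, $\ell:=\log(2+\tau\sigma D/\varepsilon)$ and $\varepsilon\le c\sigma D/\sqrt\ell$. There is an entropic geometry with two simplices and radius at most $D$ in which the following holds. If Algorithm \ref{alg} with parameters $(\gamma,T)$ has $\cE_T\le\varepsilon$ for all affine operators with additive noise that satisfy Assumptions \ref{as:op}--\ref{as:noise}, then $T\gtrsim T_{\mathrm{ent}}/\ell^4$.
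\end{corollary}

These three statements are proved in Appendix \ref{app:lower}.

\medskip
\noindent\textbf{Discussion.} The stepsize threshold in \eqref{eq:range} is sharp for Algorithm \ref{alg} up to logarithms. If $\gamma\ll1/(\tau^2\sigma)$ or $\gamma\le1/(pL)$, then Theorem \ref{th:upper}(a) or (c) makes the stochastic term much smaller than $\sigma$.

To compare geometries, take $L=\tau\sigma$, $T=\tau^3$, $d=\mathrm{poly}(\tau)$ and the smallest stepsize in \eqref{eq:range}. The worst-case error on the simplex is at least $\sigma/1000$. For every Euclidean problem with the same values of $L,\sigma,\tau,D$, measured in its own norm, the error is $\widetilde{\cO}(\sigma/\tau)$.

The failure is not caused by a lack of data. In our game $\|\sum_{s<t}\zeta(Z_s)\|_\infty\le\tau\sigma$ for all $t$, so the noise even has zero asymptotic variance.

The lower bounds concern the stated methods with a constant stepsize, and the hard game depends on that stepsize. We do not treat varying stepsizes. On a single simplex, we do not determine the exact complexity for $\varepsilon\ll\sigma$; Corollary \ref{cor:tight} uses two simplices of different scales.

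\medskip
\noindent\textbf{Comparison.} The lower bounds of \cite{duchi,beznosikov,svb} apply to broad classes of methods and are linear in $\tau$, as is the bound for SGD in \cite{sarkar}. Nagaraj et al.\ \cite{nagaraj} showed that constant-step SGD is biased, and hence suboptimal, for least squares with Markovian data. There the noise multiplies the iterate, while ours is additive. Upper bounds without batching are given in \cite{segb} for Euclidean strongly monotone VI, and in \cite{fort} for Mirror Descent in minimization. The counterexamples of \cite{yoon} for same-sample Extragradient use independent samples.

The closest work on the mechanism is \cite{vansover}, which shows that Mirror Descent, also with the entropy, can amplify an initial perturbation exponentially. Exponential amplification is therefore known. A lower bound on the rate needs more: the amplifier must finish within one mixing time, reset itself, and be sustained by the noise for the whole run. We know of no earlier result showing that the exponent of $\tau$ for this method depends on the prox-function.

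\newpage
\appendix
\part*{Supplementary Material}

\section{Auxiliary Lemmas and Facts}

\subsection{One step of Mirror-Prox}

\begin{lemma}[Lemma 4 from \cite{jnt}]\label{lem:jnt}
If $x'=P_x(\xi)$ and $x^+=P_x(\eta)$, then $\|x^+-x'\|\le\|\xi-\eta\|_*$, and for all $u\in\cX$
\[
\ip{\eta}{x'-u}\le V(x,u)-V(x^+,u)+\tfrac12\|\xi-\eta\|_*^2-\tfrac12\|x'-x\|^2 .
\]
\end{lemma}

Put $\delta_t:=\|x^{t+1/2}-x^t\|$. Since $\gamma L\le1/2$, Algorithm \ref{alg} satisfies $\|x^{t+1}-x^{t+1/2}\|\le\delta_t/2$ and
\begin{equation}\label{eq:step}
\gamma\ip{F(x^{t+1/2},Z_t)}{x^{t+1/2}-u}\le V(x^t,u)-V(x^{t+1},u)-\tfrac38\delta_t^2 .
\end{equation}
By strong convexity, the diameter of $\cX$ is at most $2\sqrt2D\le3D$.

\subsection{A renewal chain}

\begin{lemma}\label{lem:chain}
Consider the chain on $\{1-4n,\dots,2n\}$ that moves from $z<2n$ to $z+1$, and from $2n$ to a uniform point of $\{1-4n,\dots,0\}$. Its stationary version satisfies Assumption \ref{as:chain} for every $\tau\ge675n$. Its invariant law is constant on $\{1,\dots,2n\}$, and $\pi\{z\le0\}\ge1/2$.
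\end{lemma}

\begin{proof}
The times between visits to state $1$ are $2n+U_i$, with $U_i$ independent and uniform on $\{1,\dots,4n\}$. Each such cycle visits every positive state once, and $\E U_i\ge2n$. This gives the claims about $\pi$.

From any state, the chain reaches $1$ within $6n$ steps. The law of $U_1+U_2+U_3$ is symmetric and unimodal, so every integer in $(2n,9n]$ has probability at least $\binom{2n}{2}/(4n)^3\ge1/(64n)$. Hence $Q^t(z,\{1\})\ge1/(64n)$ for $14n<t\le15n$. It follows that $Q^{15n}(z,\{j\})\ge1/(64n)$ for all $z$ and $1\le j\le n$. By Doeblin's bound, the distance to $\pi$ at time $t$ is at most $(63/64)^{\lfloor t/(15n)\rfloor}$. Finally, $(63/64)^{45}<1/2$.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Fix $u\in\cX$ and put $\xi(z):=F(u,z)-F(u)$. Summing \eqref{eq:step} and using the monotonicity of $F(\cdot,Z_t)$ gives
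\begin{equation}\label{eq:sum}
\gamma T\ip{F(u)}{\widehat x^T-u}\le D^2-\frac38\sum_{t<T}\delta_t^2-\gamma\sum_{t<T}\ip{\xi(Z_t)}{x^{t+1/2}-u}.
\end{equation}

\emph{Part (a).} We use the Poisson equation \cite{bmp}. The function $\psi:=\sum_{k\ge1}Q^k\xi$ satisfies $\|\psi\|_*\le4\tau\sigma$, $\E_\pi\psi=0$ and $Q(\xi+\psi)=\psi$. Put $B_0:=0$ and $B_t:=\E\ip{\psi(Z_{t-1})}{x^t-u}$. Since $x^t$ is a function of $Z_0,\dots,Z_{t-1}$,
\[
\E\ip{\xi(Z_t)}{x^t-u}=B_t-B_{t+1}+\E\ip{\psi(Z_t)}{x^{t+1}-x^t}.
\]
As $\|x^{t+1}-x^t\|\le\frac32\delta_t$, the last term of \eqref{eq:sum} has expectation at most $12\gamma\tau\sigma D+7\gamma\tau\sigma\sum_t\E\delta_t$. Now use $7\gamma\tau\sigma\delta_t\le\frac38\delta_t^2+33\gamma^2\tau^2\sigma^2$ and $12\gamma\tau\sigma D\le6D^2+6\gamma^2\tau^2\sigma^2$.

\emph{Reduction for (b) and (c).} For $t<T$ put $t':=\max\{t+1-p,0\}$ and $S_t^2:=\sum_{s=t'}^t\delta_s^2$. We will find a point $\bar y^t\in\cX$, depending only on the samples before time $t'$, such that
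\begin{equation}\label{eq:ghost}
\|x^{t+1/2}-\bar y^t\|\le15p\gamma\sigma+S_t .
\end{equation}
Assumption \ref{as:chain} gives $|\E\ip{\xi(Z_t)}{\bar y^t-u}|\le2\sigma2^{-p/\tau}\cdot3D\le3\sigma D/T$. (If $t'=0$, this expectation is zero.) Also $\gamma\sigma S_t\le\frac{3}{8p}S_t^2+p\gamma^2\sigma^2$ and $\sum_tS_t^2\le p\sum_t\delta_t^2$. So the right side of \eqref{eq:sum} has expectation at most
\[
D^2+3\gamma\sigma D+16Tp\gamma^2\sigma^2\lesssim D^2+Tp\gamma^2\sigma^2,
\]
which is the required bound on $\cE_T$.

\emph{Part (b).} Start from $y^{t'}=x^{t'}$ and define $y^{s+1}=P_{y^s}(\gamma F(y^{s+1}))$. This equation has a unique solution because $\gamma L<1$. Write $x,x',x^+,y,y^+$ for $x^s,x^{s+1/2},x^{s+1},y^s,y^{s+1}$. Inequality \eqref{eq:step} at the point $y^+$ and the optimality condition for $y^+$ give
\begin{align*}
2\gamma\ip{F(x',Z_s)}{x'-y^+}&\le\|x-y^+\|^2-\|x^+-y^+\|^2-\tfrac34\|x'-x\|^2,\\
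2\gamma\ip{F(y^+)}{y^+-x'}&\le\|y-x'\|^2-\|y^+-x'\|^2-\|y^+-y\|^2 .
\end{align*}
Put $e:=x-y$ and $f:=(x'-x)-(y^+-y)$, so that $x'-y^+=e+f$. Expanding the squares shows that the right sides add up to
\[
\|e\|^2-\|f\|^2+\tfrac14\delta_s^2-\|x^+-y^+\|^2 .
\]
By monotonicity of $F$ and Assumption \ref{as:noise}, the left sides add up to at least $-2\gamma\sigma(\|e\|+\|f\|)$. Since $2\gamma\sigma\|f\|-\|f\|^2\le\gamma^2\sigma^2$, we obtain
\[
\|x^{s+1}-y^{s+1}\|^2\le(\|x^s-y^s\|+\gamma\sigma)^2+\tfrac14\delta_s^2 .
\]
Induction and the triangle inequality in $\mathbb R^2$ yield $\|x^{t+1}-y^{t+1}\|\le p\gamma\sigma+S_t/2$. Thus \eqref{eq:ghost} holds with $\bar y^t=y^{t+1}$.

If the noise is additive, $\xi$ does not depend on $u$. Replacing $u$ by $x^0$ on the right side of \eqref{eq:sum} then costs at most $3\gamma D\|\sum_t\xi(Z_t)\|$, for all $u$ at once. We have $\E\|\sum_t\xi(Z_t)\|^2\le T\sigma^2+2T\sigma\cdot4\tau\sigma\le9T\tau\sigma^2$. So the expected cost is $\lesssim D^2+T\tau\gamma^2\sigma^2$, and we may maximize over $u$ before taking the expectation.

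\emph{Part (c).} The map $\mathcal S(\theta):=\arg\max_{x\in\cX}\{\ip\theta x-\omega(x)\}$ is $1$-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$. In an entropic geometry, $P_{\mathcal S(\theta)}(\xi)=\mathcal S(\theta-\xi)$, so Algorithm \ref{alg} updates $\theta$ additively. From time $t'$ on, run also the noiseless method from the same $\theta$, and let $e_s$ be the dual distance between the two runs. Then
\[
e_{s+1/2}\le e_s+\gamma(Le_s+\sigma),\qquad e_{s+1}\le e_s+\gamma(Le_{s+1/2}+\sigma).
\]
Both are at most $(1+2\gamma L)e_s+2\gamma\sigma$. As $\gamma Lp\le1$, we get $e_{t+1/2}\le2\exp(2)p\gamma\sigma\le15p\gamma\sigma$. The noiseless iterate at time $t+1/2$ therefore satisfies \eqref{eq:ghost}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tuning}]
In cases (a), (b) and (c), take $\gamma$ to be a small constant times
\[
\min\Big\{\frac1L;\frac{\varepsilon}{\tau^2\sigma^2}\Big\},\qquad\min\Big\{\frac1L;\frac{\varepsilon}{p\sigma^2}\Big\},\qquad\min\Big\{\frac1{pL};\frac{\varepsilon}{p\sigma^2}\Big\},
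\]
respectively, and take $T$ of order $D^2/(\gamma\varepsilon)$. The second choice gives $\widetilde{\cO}(T_{\mathrm{opt}})$. The better of the other two gives $\widetilde{\cO}(T_{\mathrm{ent}})$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{The game}

Assume the hypotheses of Theorem \ref{th:lower}. In its proof, $o(1)$ denotes a quantity bounded in absolute value by a function of $C$ alone that tends to zero as $C\to\infty$. We take $C$ sufficiently large. Set
\begin{gather*}
\Lambda:=\lfloor\tfrac12\log d\rfloor,\qquad\nu:=\gamma\sigma,\qquad\beta:=\frac\nu{250},\qquad h:=\min\Big\{\frac{\gamma L}2;\frac{\sqrt\nu}{32}\Big\},\qquad n:=\Big\lceil\frac{10^4\Lambda^2}h\Big\rceil,\\
a:=20/\Lambda,\qquad\kappa:=10^{-5},\qquad q:=e^{-\kappa\Lambda/2},\qquad\rho:=(T+5)^2q .
\end{gather*}
By \eqref{eq:range}, we have $\tau^{-2}\le\nu\le\sigma/L\le1/(C\log^4d)$ and $h\tau\ge\sqrt C\log^2d/32$. Also $\nu/h=\max\{2\sigma/L,32\sqrt\nu\}$ and $d\ge(\tau T)^C$. Hence
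\begin{equation}\label{eq:small}
1/\Lambda,\quad h,\quad\nu/h,\quad\nu n,\quad n/\tau,\quad\rho/\nu,\quad2^{-\Lambda}/\nu\qquad\text{are all }o(1).
\end{equation}

\emph{Actions.} Let $K:=T+2$. There is one action $\star$. Stage $0$ consists of $N:=d-2K-1\ge d/2$ actions. Each stage $k=1,\dots,K$ consists of two actions $(k,s)$, $s=\pm1$. Let $j$ be the residue of $k-1$ modulo $2\Lambda$. Stage $k\ge1$ is a \emph{sensor} if $j=0$, a \emph{relay} if $1\le j<\Lambda$, and a \emph{collector} if $\Lambda\le j<2\Lambda$. Put $a_k:=a$ for relays and collectors, and $a_k:=0$ for all other $k$.

\emph{Payoffs.} Let $\gamma A_{\star,i}:=\beta$ for all $i\ne\star$. For an action $i$ of stage $k$ with sign $s$, and an action $i'$ of stage $k'<k$ with sign $s'$, let
\[
\gamma A_{i,i'}:=\begin{cases}\beta+h(1+a_kss'),&k'=k-1,\\ \beta,&k'<k-1.\end{cases}
\]
Here the actions of stage $0$ have sign $0$. Entries within a stage are zero, and the rest are determined by $A^\top=-A$. By \eqref{eq:small}, all entries of $\gamma A$ are at most $2h\le\gamma L$ in absolute value.

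\emph{Noise.} Take the chain of Lemma \ref{lem:chain}, which is admissible since $675n\le\tau$. For a sensor and a collector, respectively, let
\[
\zeta_{(k,s)}(z):=s\sigma\cdot\begin{cases}1/2,&z\in\{1,2n\},\\-1,&z=n+1,\\0,&\text{otherwise},\end{cases}
\qquad
\zeta_{(k,s)}(z):=s\sigma\cdot\begin{cases}1,&1\le z\le n,\\-1,&n<z\le2n,\\0,&z\le0 .\end{cases}
\]
All other coordinates of $\zeta$ vanish. By Lemma \ref{lem:chain}, $\E_\pi\zeta=0$, so this is a noisy matrix game. For the vertex $e_\star$ and all $x\in\Delta_d$,
\begin{equation}\label{eq:gap}
\ip{F(e_\star)}{x-e_\star}=(Ax)_\star=\frac{\sigma}{250}(1-x_\star)\ge0 .
\end{equation}

From now on we fix a path of the chain with $Z_0\le0$. These paths have total probability at least $1/2$. The rest of the argument is deterministic.

\subsection{Exact form of the iterates}

The letter $t$ denotes integer times, and $r$ denotes times in $\{0,\frac12,1,\dots\}$. For a function $f(r)$, define $I[f](0):=0$ and
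\[
I[f](t+\tfrac12):=I[f](t)+f(t^\circ),\qquad I[f](t+1):=I[f](t)+f(t+\tfrac12).
\]
Here $t^\circ=t$ for Algorithm \ref{alg}. For the optimistic variant, $t^\circ=t-\frac12$ and $f(-\frac12):=0$. In both cases $I[f](r)$ is a sum of at most $\lceil r\rceil$ values of $f$ at times before $r$. The iterates are
\[
x_i^r=e^{\theta_i(r)-\lambda(r)},\qquad\theta:=I\big[r\mapsto\gamma Ax^r+\gamma\zeta(Z_{\lfloor r\rfloor})-\beta\mathbf 1\big],\qquad\lambda:=\log\sum\nolimits_ie^{\theta_i}.
\]
Since $\gamma(Ax)_\star\le\beta$, we have $\theta_\star\le0$ and thus $x_\star^r\le e^{-\lambda(r)}$. Initially $\lambda(0)=\log d\ge2\Lambda$. Our goal is to show that $\lambda(t)\ge\Lambda$ for all $t\le T$.

Let $m_k(r)$ be the mass of stage $k$ in $x^r$, and let $m_{>k}$ be the total mass of the later stages and $\star$. Put $y_k:=x_{(k,1)}-x_{(k,-1)}$ and
\[
M_k:=hI[m_k],\quad Y_k:=hI[y_k],\quad G_k:=\beta I[m_k+2m_{>k}],\quad w_k:=I\big[r\mapsto\gamma\zeta_{(k,1)}(Z_{\lfloor r\rfloor})\big].
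\]
At the ends of the line, set $M_{-1}:=\log(N/2)$ and $y_0=w_0=Y_{-1}=M_{K+1}=Y_{K+1}=0$. For $k\ge1$, with $m_{K+1}=y_{K+1}=0$, the definition of $A$ gives
\[
\gamma(Ax)_{(k,s)}-\beta=h(m_{k-1}-m_{k+1})-\beta(m_k+2m_{>k})+sh(a_ky_{k-1}-a_{k+1}y_{k+1}).
\]
For an action of stage $0$, the right side is $-hm_1-\beta(m_0+2m_{>0})$. Therefore, for $0\le k\le K$ and at every time,
\begin{equation}\label{eq:exact}
\begin{gathered}
m_k=2\cosh(u_k)\,e^{M_{k-1}-M_{k+1}-G_k-\lambda},\qquad y_k=m_k\tanh u_k,\\
\text{where }\ u_k:=a_kY_{k-1}-a_{k+1}Y_{k+1}+w_k .
\end{gathered}
\end{equation}

The noise sums to zero over each cycle of the chain, and $Z_0\le0$. So $|w_k|\le3\nu/2$ for sensors, $w_k=0$ for relays, and $|w_k|\le\nu(n+1)=o(1)$ for collectors. Together with $|Y_j|\le M_j$, this gives
\begin{equation}\label{eq:mass}
M_{k-1}-M_{k+1}-G_k-\lambda\ \le\ \log m_k\ \le\ (1+a)M_{k-1}-(1-a)M_{k+1}-G_k-\lambda+2 .
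\end{equation}

Finally, let $W_t:=\gamma\ip{\zeta(Z_t)}{x^{t+1/2}}$ be the gain from the noise at step $t$. Note that $|W_t|\le\nu$.

\begin{lemma}[Balance]\label{lem:energy}
For all $t$, we have $W_t-\nu/125\le\lambda(t+1)-\lambda(t)\le2\nu$. Consequently, $|\lambda(r)-\lambda(t)|\le2\nu(r-t)+1$ for $r\ge t$.
\end{lemma}

\begin{proof}
All vectors $\gamma(Ax+\zeta(z))$ have sup-norm at most $2h$. Let $\phi$ be this vector at $(x^{t+1/2},Z_t)$. By convexity of the log-sum-exp function,
\[
\ip{x^t}\phi\le\lambda(t+1)-\lambda(t)+\beta\le\ip{x^{t+1}}\phi .
\]
The softmax map is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, so $\|x^t-x^{t+1/2}\|_1\le2h$ and $\|x^{t+1}-x^{t+1/2}\|_1\le4h$. Skew-symmetry gives $\ip{x^{t+1/2}}\phi=W_t$. The increment thus lies between $W_t-\beta-4h^2$ and $W_t+8h^2$, and $4h^2\le\nu/256$. For the last claim, use also $|\lambda(t+\frac12)-\lambda(t)|\le2h+\beta\le1$.
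\end{proof}

\subsection{The wave}

In this and the next subsection, $T'\le T$ is an integer such that $\lambda(t)\ge\Lambda$ for all $t\le T'$, and we consider only times $r\le T'$. Put $t_{-1}:=0$. For $k\ge0$, let $t_k$ be the first integer $t\in(t_{k-1},T']$ with $M_k(t)\ge\kappa\lambda(t)$, or $\infty$ if there is none. For finite $t_k$, put $\lambda_k:=\lambda(t_k)$; note that then $k<T$.

Call a stage, or the action $\star$, \emph{quiet} at time $r$ if its mass is at most $q$. All quiet masses together contribute at most $\rho$ to a sum over at most $T+1$ times.

\begin{lemma}[The mass occupies two stages]\label{lem:wave}
For every $k\ge-1$ with $t_k<\infty$, the following hold.
\begin{itemize}
\item[(a)] If $t_k\le r<t_{k+1}$, then $\star$ and all stages other than $k$ and $k+1$ are quiet at time $r$.
\item[(b)] If $t_k\le r\le t_{k+1}$, then $\lambda(r)=(1+o(1))\lambda_k$ and
\[
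M_{k+1}(r)\le(\kappa+o(1))\lambda_k,\qquad M_k(r)\le(1+o(1))\lambda_k,\qquad h(r-t_k)\le1.1\lambda_k .
\]
\item[(c)] If $t_{k+1}<\infty$, then $M_k(t_{k+1})\ge(1-o(1))\lambda_k$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on time. Suppose that (a) holds at all times before $r^*$. We derive (b) and (c) for times up to $r^*$ from this hypothesis alone, and then (a) at $r^*$. In particular, the $o(1)$ terms do not accumulate.

\emph{(b).} Let $t_k\le r\le\min\{t_{k+1},r^*\}$. Stage $k+1$ was quiet before $t_k$, so $M_{k+1}(t_k)\le\rho$. The definition of $t_{k+1}$ then gives $M_{k+1}(r)\le\kappa\lambda(r)+1$. The later stages and $\star$ were quiet before $r$, so
\[
M_{k+2}(r)\le\rho,\qquad G_{k+1}(r)\le(\beta/h)M_{k+1}(r)+\rho=o(1)\lambda(r).
\]
Since $m_{k+1}\le1$, the first inequality in \eqref{eq:mass} gives $M_k(r)\le(1+o(1))\lambda(r)$. Between $t_k$ and $r$, only stages $k$ and $k+1$ can fail to be quiet. Hence
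\[
h(r-t_k)\le M_k(r)+M_{k+1}(r)+1\le(1+\kappa+o(1))\lambda(r).
\]
By Lemma \ref{lem:energy} and $\nu/h=o(1)$, it follows that $|\lambda(r)-\lambda_k|=o(1)\lambda(r)$. This proves (b).

\emph{(c).} Let $t_{k+1}\le r^*$. Between $t_k$ and $t_{k+1}$, the sum $M_{k+1}$ grows by at least $(\kappa-o(1))\lambda_k$ in at most $1.1\lambda_k/h$ steps. So $m_{k+1}(r)\ge\kappa/2$ at some $r\in(t_k,t_{k+1})$. The second inequality in \eqref{eq:mass} gives $M_k(r)\ge(1-o(1))\lambda_k$, and $M_k(t_{k+1})\ge M_k(r)-h$.

\emph{(a).} Let $r=r^*\in[t_k,t_{k+1})$. We have $x^r_\star\le e^{1-\Lambda}\le q$. For a stage $j$ we use the second inequality in \eqref{eq:mass} and consider three cases.

If $j\ge k+2$, then $M_{j-1}(r)\le\kappa\lambda(r)+1$, so $\log m_j(r)\le-\Lambda/2$.

If $j=k-1$, then $M_{j-1}$ has grown by at most $1$ since time $t_j$, because stage $j-1$ has been quiet (and $M_{-1}$ is constant). By (b), $M_{j-1}(r)\le(1+o(1))\lambda_k$. Also $M_{j+1}(r)\ge\kappa\lambda_k$. Thus $\log m_j(r)\le-(\kappa-o(1))\lambda_k\le-\kappa\Lambda/2$.

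If $j\le k-2$, the same argument gives $M_{j-1}(r)\le(1+o(1))\lambda_{j+2}$, while (c) gives $M_{j+1}(r)\ge(1-o(1))\lambda_{j+2}$. On $[t_{j+2},r)$ we have $m_{>j}\ge1/2$, so $G_j(r)\ge\beta(r-t_{j+2})-1$. Therefore
\[
\log m_j(r)\le o(1)\lambda_{j+2}-\beta(r-t_{j+2})-\lambda(r)+3 .
\]
By Lemma \ref{lem:energy}, $\lambda_{j+2}\le\lambda(r)+500\beta(r-t_{j+2})+1$. So the right side is at most $-\Lambda/2$.

In each case stage $j$ is quiet.
\end{proof}

\subsection{The amplifier}

A \emph{period} is a set of steps $[t_{k_0},t_{k_1})$, where $k_0$ is a sensor, $k_1=k_0+2\Lambda$ and $t_{k_1}<\infty$.

\begin{lemma}[Gain over a period]\label{lem:gain}
Suppose that $\lambda(t)\le2\Lambda$ for all $t\in[t_{k_0},t_{k_1}]$, and that on this interval $Z_t$ stays in $[3,n-1]$ or stays in $[n+3,2n-1]$. Then the sum of $W_t$ over the period is at least $\nu\Lambda^2/(6h)$.
\end{lemma}

\begin{proof}
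Put $s=1$ in the first case and $s=-1$ in the second. Lemma \ref{lem:wave} gives, for $k_0\le k<k_1$ and $r\le t_{k+1}$,
\begin{equation}\label{eq:M}
\begin{gathered}
M_k(r)\le3\Lambda,\qquad M_{k+1}(r)\le3\kappa\Lambda,\qquad M_{k+2}(r)\le\rho,\\
M_k(t_k)\le3\kappa\Lambda,\qquad M_k(t_{k+1})\ge0.9\Lambda .
\end{gathered}
\end{equation}
Let $v_k:=a_kY_{k-1}+w_k$, so that $u_k=v_k-a_{k+1}Y_{k+1}$. Say that stage $k$ \emph{has signal} $b$ if
\[
|v_k(r)|\le4b\ \text{ for all }r\le t_{k+1},\qquad sv_k(r)\ge b\ \text{ for }t_k\le r\le t_{k+1}.
\]
We show by induction that stage $k_0+j$, for $0\le j<2\Lambda$, has a signal $b\ge\min\{2^{j-1}\nu,1\}$. By \eqref{eq:small}, this bound equals $1$ for $j\ge\Lambda-1$, that is, for the last relay and all collectors.

For the sensor, $v_{k_0}=w_{k_0}$. This function is bounded by $3\nu/2$ and equals $s\nu/2$ on $[t_{k_0},t_{k_0+1}]$. So the sensor has signal $\nu/2$.

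Now let stage $k=k_0+j$ have such a signal $b$. We first bound the feedback $a_{k+1}Y_{k+1}$. If $a_{k+1}\ne0$, then either $k+1$ is a relay and $w_{k+1}=0$, or it is a collector and $b\ge1$. In both cases
\begin{equation}\label{eq:w}
|w_{k+1}|\le o(1)\min\{b,1\}.
\end{equation}
Let $U:=\max_{r\le t_{k+1}}|u_k(r)|$. Up to time $t_{k+1}$, \eqref{eq:exact} and \eqref{eq:M} give in turn
\[
|Y_k|\le3\Lambda U,\qquad|u_{k+1}|\le60U+b,\qquad|a_{k+1}Y_{k+1}|\le60\kappa(60U+b)\le\frac{U+b}{20}.
\]
The last bound also holds if $a_{k+1}=0$. Hence $U\le4b+(U+b)/20$, which gives
\[
U\le5b,\qquad su_k(r)\ge b/2\ \text{ for }t_k\le r\le t_{k+1}.
\]

Next we estimate $Y_k$. Put $\eta:=\tanh(b/2)\ge0.4\min\{b,1\}\ge\nu/5$. By concavity, $|\tanh u_k|\le10\eta$ up to time $t_{k+1}$. So $|Y_k(t)|\le30\kappa\Lambda\eta$ for $t\le t_k$. Along the integers from $t_k$ to $t_{k+1}$, the quantity $sY_k$ increases to
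\[
\bar Y_k:=sY_k(t_{k+1})\ge(0.9-33\kappa)\Lambda\eta\ge\Lambda\eta/2 .
\]
Afterwards stage $k$ is quiet, so $Y_k$ changes by at most $\rho$ along the integers. At a half-integer time it differs from its value at the preceding integer by at most $10h\eta+\rho$. These errors are $o(1)\bar Y_k$. Thus $|Y_k|\le1.1\bar Y_k$ at all times, and $sY_k\ge0.9\bar Y_k$ from $t_{k+1}$ on.

If $k+1<k_1$, put $b':=a\bar Y_k/2\ge5\eta\ge2\min\{b,1\}$. By \eqref{eq:w}, we have $|v_{k+1}|\le(2.2+o(1))b'$ at all times, and $sv_{k+1}\ge(1.8-o(1))b'$ from $t_{k+1}$ on. So stage $k+1$ has signal $b'$, and the induction is complete.

Each of the $\Lambda$ collectors between $k_0$ and $k_1$ therefore has $\bar Y_k\ge\Lambda/5$. By Lemma \ref{lem:wave}(a), these collectors are quiet outside the period, and all other collectors are quiet during it. The sensors receive no noise during the period, so $W_t=s\nu\sum_{k\text{ collector}}y_k(t+\frac12)$ there. Summing over the period gives at least $(\nu/h)(\Lambda^2/5-\rho)\ge\nu\Lambda^2/(6h)$.
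\end{proof}

\subsection{Proofs of Theorem \ref{th:lower} and its corollaries}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Suppose that $\lambda$ first falls below $\Lambda$, among integer times, at $T'+1\le T$. Let $T''\le T'$ be the last integer time with $\lambda\ge2\Lambda$. Then $\Lambda\le\lambda(t)\le2\Lambda$ on $J:=(T'',T']$.

By Lemma \ref{lem:wave}(b), each interval $[t_k,t_{k+1})$ contains at most $3\Lambda/h$ integers of $J$. So a period within $J$ has at most $6\Lambda^2/h$ steps. The same bound holds for any subinterval of $J$ that contains no time $t_k$ with $k$ a sensor.

Consider $n$ consecutive steps in $J$ during which the chain runs through $1,\dots,n$, or through $n+1,\dots,2n$. All but at most $12\Lambda^2/h+5\le n/500$ of them belong to periods that satisfy the hypotheses of Lemma \ref{lem:gain}. On each such period the average of $W_t$ is at least $\nu/36$. At the remaining steps $W_t\ge-\nu$. The sum of $W_t$ over these $n$ steps is therefore at least
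\[
\nu n\left(\frac{0.998}{36}-\frac1{500}\right)\ge\frac{\nu n}{40}.
\]
A cycle of the chain, from one visit to state $1$ to the next, consists of two such runs and at most $4n$ steps with $W_t=0$. By Lemma \ref{lem:energy}, over a cycle contained in $J$ the value of $\lambda$ changes by at least
\[
\frac{\nu n}{20}-\frac{6\nu n}{125}>0 .
\]
At most $12n+2$ steps between $T''$ and $T'+1$ lie outside such cycles. Hence $\lambda(T'+1)\ge2\Lambda-2\nu(12n+2)=2\Lambda-o(1)$, a contradiction.

So, whenever $Z_0\le0$, we have $x^r_\star\le e^{1-\Lambda}\le1/2$ for all $r\le T$. By \eqref{eq:gap}, every convex combination $x$ of the iterates then has $\ip{F(e_\star)}{x-e_\star}\ge\sigma/500$. This event has probability at least $1/2$, and the expression is nonnegative on its complement. Thus $\cE_T\ge\sigma/1000$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:simplex}]
We may assume $T\le\tau^2$. Then $d\ge(\tau T)^C$, and $L\ge C\sigma\log^4d$ for large $\tau$. By Theorem \ref{th:lower}, $\gamma<C\log^4d/(\tau^2\sigma)$.

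Now take the noiseless game whose only nonzero entries are $A_{\star,i}=-A_{i,\star}=\sigma$ for $i\ne\star$. Each step increases $\log(x_\star/x_i)$ by $\gamma\sigma$, so $\widehat x^T_\star\le e^{\gamma\sigma T}/(d-1)$. Since $\cE_T\ge\sigma(1-\widehat x^T_\star)$, we need $\gamma\sigma T\ge\log((d-1)/2)$. The two inequalities give the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tight}]
Put $\bar T:=\lceil\tau^2\sigma^2D^2/\varepsilon^2\rceil$, $d:=\lceil(\tau\bar T)^C\rceil$ and $R:=2000\varepsilon/\sigma$, and take $\cX=R\Delta_d\times D\Delta_2$. Then $\log d\lesssim\ell$, and $R^2\log d+D^2\log2\le D^2$ if $c$ is small. Let $e$ be the last coordinate vector of the second factor. We obtain the three terms of $T_{\mathrm{ent}}$ in turn.

\emph{First term.} Take the noiseless constant operator $F=(8\varepsilon/D)e$. If $8\gamma\varepsilon T\le D^2$, the last coordinate of every iterate is at least $D/4$, so $\cE_T\ge2\varepsilon$. Hence
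\begin{equation}\label{eq:slow}
T\ge\frac{D^2}{8\gamma\varepsilon}\ge\frac{LD^2}{4\varepsilon}.
\end{equation}

\emph{Second term.} This is the standard testing argument with a lazy chain, as in \cite{duchi,beznosikov}. Let $\delta:=16\varepsilon/(\sigma D)$. At each step, with probability $1/\tau$, redraw $Z_t\in\{\pm1\}$ from a fixed law, whose mean is $\delta$ in one problem and $-\delta$ in the other. Let $F(x,z)=(\sigma z/2)e$. The errors on the two problems add up to at least $8\varepsilon(1-d_{\mathrm{TV}})$, where $d_{\mathrm{TV}}$ is the distance between the two laws of $(Z_t)_{t<T}$. So $d_{\mathrm{TV}}\ge3/4$. Revealing the redrawing times shows that the Kullback--Leibler divergence is $\lesssim(1+T/\tau)\delta^2$. For small $c$, Pinsker's inequality gives $T\gtrsim\tau\sigma^2D^2/\varepsilon^2$.

\emph{Third term.} We may assume $T\le\bar T$. If $RL<C\sigma\log^4d$, then $\tau LD^2/\varepsilon\lesssim\ell^4\tau\sigma^2D^2/\varepsilon^2$, and the second term suffices.

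Otherwise, let $(A,\zeta)$ be any noisy matrix game on $\Delta_d$ with constants $RL$ and $\sigma$. Use the operator $-Ax_1/R-\zeta(z)$ on the first factor and zero on the second. It satisfies Assumptions \ref{as:op}--\ref{as:noise}. The points $x_1^r/R$ are the iterates of Algorithm \ref{alg} on that game with stepsize $\gamma/R\le1/(2RL)$, and the error is multiplied by $R$. Since $R\sigma/1000=2\varepsilon$, Theorem \ref{th:lower} forces
\[
\gamma<\frac{C\log^4d}{\min\{\tau^2\sigma/R,\ \tau L\}} .
\]
Substituting this into the first inequality of \eqref{eq:slow} gives
\[
T\gtrsim\frac1{\ell^4}\min\left\{\frac{\tau LD^2}{\varepsilon}~;~\frac{\tau^2\sigma^2D^2}{\varepsilon^2}\right\}.\qedhere
\]
\end{proof}

\end{document}
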